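\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}{\vDash}
\newcommand{\out}{\operatorname{out}}

\title{A Fixed Assume/Guarantee Contract on Scalar Signals:\\ Undecidability and Limits of Computational Tools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contracts allow the components of a large control system to be verified one at a time. For linear systems and contracts given by linear inequalities, Sharf, Besselink, Molin, Zhao and Johansson gave a sufficient test for satisfaction based on linear programming. We show that no exact test exists, even for one fixed contract on scalar signals. The contract assumes $0\le d(k)\le 1$ and $\eps d(k)\le d(k+1)\le 1-\eps d(k)$, and guarantees $|y(k)|\le 1$. For every rational $\eps\in(0,1/2]$, satisfaction is undecidable for stable rational systems of a fixed, sufficiently large order that start at rest. For $\eps=1/2$ the assumption has three inequalities, the fewest a bounded assumption can have. Moreover, when the linear programming test succeeds, the history it needs has no computable bound. If a nonzero initial state is allowed and the guarantee is an upper bound given with the system, undecidability extends to every bounded rational scalar assumption whose boundary carries a horseshoe. We illustrate the results with a third-order system whose tightest guarantee is transcendental, and with an assumption on the speed of a vehicle.
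\end{abstract}

\section{Introduction}
Large control systems are assembled from components that are designed separately, and it is desirable to verify them separately as well. An assume/guarantee contract supports this by stating which inputs a component must tolerate and what it must deliver in return (\cite{Benveniste2018}). Such a contract is useful to the extent that one can check whether a given component satisfies it.

\cite{Sharf2021a} studied this question for discrete-time linear systems and contracts made of linear inequalities between consecutive samples. Under an extendability hypothesis, they decide refinement exactly by linear programming (LP). They characterize satisfaction by an infinite sequence of LPs, and use $k$-induction to obtain a finite sufficient test, with a history length chosen from the observability index. The approach was later extended to cascades (\cite{Sharf2021b}), perturbed systems (\cite{Sharf2021c}) and networks (\cite{Sharf2022}), but the satisfaction test remained conservative. One may hope to make it exact by using a longer history or better invariant sets, at least when the contract is small.

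Undecidability is known for several richer models. These include piecewise affine maps of the plane (\cite{Koiran1994}), saturated systems (\cite{Blondel2001}), closed loops with model predictive controllers (\cite{Lofberg2026}), and linear constraint loops over the integers (\cite{Karimov2027}). The existence of polyhedral invariants is undecidable for branching programs with six variables (\cite{Monniaux2026}). Closest to our setting, \cite{Fijalkow2019} proved that reachability for linear systems is undecidable when the inputs range over a finite union of affine subspaces. For convex polytopes of inputs, they proved it at least as hard as the positivity problem for linear recurrences. These results do not settle the case of a stable linear system driven by one real signal under fixed convex constraints.

In this paper, we show that exact verification already fails in that case. We fix a contract with one input and one output whose assumption is bounded and extendable. The assumption can be a triangle, or it can be arbitrarily close to the plain bound $0\le d(k)\le 1$. We prove that satisfaction of this contract is undecidable for stable systems at rest with a positive impulse response, even if the state equation is fixed and only the output row varies (Theorem \ref{thm.Main}). Hence no sound procedure certifies all implementations, and the history needed by the LP test has no computable bound (Corollary \ref{cor.Limits}). We then give a geometric condition on a scalar assumption that leads to undecidability when the initial state and an upper bound on the output are part of the data (Theorem \ref{thm.Horseshoe}).

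The proof stores the state of a computation in a \emph{time index}. We construct an impulse response for which the worst-case input has pulses at lags proportional to $m,f(m),f(f(m)),\ldots$, where $f$ is an integer map that simulates a Turing machine. Such maps are due to \cite{Conway1972}. That a dynamic LP can have a tent map as its optimal policy was shown by \cite{Nishimura1996}, and designing an objective to make prescribed dynamics optimal is the theme of \cite{Boldrin1986}. The new step is to make Conway's iteration optimal for the impulse response of a finite-order system, and to arrange that the optimal value telescopes.

Section \ref{sec.AG} introduces the contract and recalls the LP test. Section \ref{sec.Limits} proves the undecidability results, and Section \ref{sec.Examples} gives examples.

\paragraph*{Notation}
We write $\N=\{0,1,2,\ldots\}$. A square matrix is \emph{stable} if its eigenvalues lie in the open unit disc. We fix a standard enumeration of Turing machines. For $e\in\N$, we set $\out(e)=1$, $-1$ or $0$ according to whether machine $e$ accepts, rejects or runs forever on the empty input. We use two classical facts (\cite{Rogers1967}). The set $\{e:\out(e)\ne1\}$ is not recursively enumerable. No decidable set contains $\{e:\out(e)=-1\}$ and is disjoint from $\{e:\out(e)=1\}$.

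\section{Assume/Guarantee Contracts on Scalar Signals}\label{sec.AG}
This section specializes the framework of \cite{Sharf2021a} to scalar signals and introduces the contract we study.

\begin{definition}
A \emph{system} $\Sigma=(x_0,A,B,C)$ of order $N$ has a scalar input $d$, a scalar output $y$, and dynamics
\[
x(0)=x_0\in\R^N,\qquad x(k+1)=Ax(k)+Bd(k),\qquad y(k)=Cx(k).
\]
It is \emph{rational} if all entries of $x_0,A,B,C$ are rational, \emph{stable} if $A$ is stable, and \emph{at rest} if $x_0=0$. It is \emph{positive} if its impulse response $CA^kB$ is positive for all $k\in\N$.
\end{definition}

\begin{definition}
A \emph{contract} is a pair $\C=(\D,\Omega)$, where the assumption $\D$ is a set of inputs and the guarantee $\Omega$ is a set of input-output pairs. We write $\Sigma\sat\C$ if every $d\in\D$ produces an output $y$ with $(d,y)\in\Omega$. The \emph{peak} of $\Sigma$ under $\D$ is
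\[
\gamma(\Sigma)=\sup\{y(k):d\in\D,\ k\in\N\}.
\]
\end{definition}

We consider assumptions of the form
\begin{equation}\label{eq.D}
\D=\{d(\cdot):A^1d(k+1)+A^0d(k)\le a^0,\ \forall k\in\N\},
\end{equation}
where $A^1,A^0,a^0$ are vectors and the inequality is entry-wise. The pairs $(d(k),d(k+1))$ allowed by \eqref{eq.D} form a convex set $\D_\star\subseteq\R^2$. The assumption is \emph{bounded} if $\D_\star$ is bounded. It is \emph{extendable} if for each $(d_0,d_1)\in\D_\star$ there is $d_2$ with $(d_1,d_2)\in\D_\star$.

\begin{definition}
For $\eps\in(0,1/2]$, the contract $\C_\eps$ assumes
\begin{equation}\label{eq.Ceps}
0\le d(k)\le1,\qquad \eps d(k)\le d(k+1)\le1-\eps d(k),\qquad\forall k\in\N,
\end{equation}
and guarantees $|y(k)|\le1$ and $|y(k+1)|\le1$ for all $k\in\N$.
\end{definition}

This assumption is bounded. It is also extendable, as one can always continue with $d(k+1)=\eps d(k)$. We state the guarantee at both times so that it meets the boundedness hypothesis in Section 3.1 of \cite{Sharf2021a}.

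\begin{remark}\label{rem.Small}
For $\eps=1/2$ the inequality $d(k)\le1$ is redundant, and $\D_\star$ is a triangle. No nonempty bounded subset of the plane is defined by fewer linear inequalities. For $\eps=0$, \eqref{eq.Ceps} reduces to $0\le d(k)\le1$. In that case the peak of a stable positive system at rest is $C(I-A)^{-1}B$, so verification is immediate.
\end{remark}

To compute peaks, we read the input backwards from the present. Define
\[
\U=\{u\in[0,1]^\N:\ \eps u_{k+1}\le u_k\le1-\eps u_{k+1},\ \forall k\in\N\}.
\]

\begin{prop}\label{prop.Peak}
Let $\Sigma$ be a stable positive system at rest, and consider $\C_\eps$. The following claims hold:
\begin{itemize}
\item $\gamma(\Sigma)=\sup_{u\in\U}\sum_{k\ge0}CA^kB\,u_k$, and $\Sigma\sat\C_\eps$ if and only if $\gamma(\Sigma)\le1$.
\item For every $T\subseteq\N$ there is $u\in\U$ with $u_k=1-\eps u_{k+1}$ for $k\in T$ and $u_k=\eps u_{k+1}$ for $k\notin T$.
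\end{itemize}
\end{prop}
\begin{proof}
We have $y(0)=0$ and $y(n+1)=\sum_{k=0}^nCA^kB\,d(n-k)\ge0$. Thus $\Sigma\sat\C_\eps$ exactly when $\gamma(\Sigma)\le1$. If $d$ satisfies \eqref{eq.Ceps}, then $(d(n),\ldots,d(0),0,0,\ldots)\in\U$, so $\gamma(\Sigma)$ is at most the stated supremum. Conversely, for $u\in\U$, the samples $u_n,\ldots,u_0$ begin a signal satisfying \eqref{eq.Ceps}. Hence $\gamma(\Sigma)\ge\sum_{k=0}^nCA^kB\,u_k$ for every $n$, which proves the first claim.

For the second, the prescribed equations ask for a fixed point of a self-map of $[0,1]^\N$ that contracts the supremum metric by the factor $\eps$. This fixed point exists. It lies in $\U$ because $\eps v\le1-\eps v$ for $v\in[0,1]$.
\end{proof}

\subsection{The Linear Programming Test}
For the contract $\C_\eps$, the test of \cite{Sharf2021a} with history $\ell\ge1$ succeeds if both of the following hold:
\begin{itemize}
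\item[(T1)] Starting from $x_0$, every $d\in\D$ gives $|y(k)|\le1$ for $k=0,\ldots,\ell$.
\item[(T2)] Starting from any state in $\R^N$, and for every $d\in\D$, the bounds $|y(0)|\le1,\ldots,|y(\ell)|\le1$ imply $|y(\ell+1)|\le1$.
\end{itemize}
In their notation, these conditions are $\theta_{n,n}\le0$ for $n<\ell$ and $\theta_{\ell+1,\ell}\le0$. By extendability they amount to finitely many LPs, and by induction they imply $\Sigma\sat\C_\eps$. A standard decay argument shows that the test succeeds when the guarantee holds with a margin.

\begin{prop}\label{prop.Margin}
Let $\Sigma$ be a stable positive system at rest with $\gamma(\Sigma)<1$ under \eqref{eq.Ceps}. Then the test succeeds for all sufficiently large $\ell$.
\end{prop}
\begin{proof}
Condition (T1) holds for every $\ell$. For (T2), take $\ell\ge N$ and write $y(k)=CA^kx+y^0(k)$, where $x$ is the starting state and $y^0(k)\in[0,\gamma(\Sigma)]$ is the response from rest. We may assume that $x$ is orthogonal to the unobservable subspace. The hypothesis of (T2) gives $|CA^kx|\le2$ for $k<N$, so $\|x\|$ is bounded by a constant depending only on $\Sigma$. As $A^{\ell+1}\to0$, we get $|CA^{\ell+1}x|\le1-\gamma(\Sigma)$ for large $\ell$. Thus $|y(\ell+1)|\le1$.
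\end{proof}

\section{Limits of Computational Tools for Verification}\label{sec.Limits}
We first encode a computation in an impulse response. We then draw the consequences for $\C_\eps$, and finally treat other assumptions.

\subsection{Encoding a Computation}
Our model of computation is an increasing iteration on the integers.

\begin{definition}
A \emph{program} consists of two functions $r,\chi$ on the positive integers with a common period $M$, where $r(m)>1$ is rational, $\chi(m)\in\{-1,0,1\}$, and $f(m)=r(m)m$ is an integer for every $m$. The \emph{orbit} of $m$ is the increasing sequence $m_0=m$, $m_{i+1}=f(m_i)$. The \emph{outcome} of $m$ is the first nonzero term of $\chi(m_0),\chi(m_1),\ldots$, or $0$ if there is none.
\end{definition}

For any $\lambda\in(0,1/2)$, the outcome of $m$ is the sign of
\begin{equation}\label{eq.E}
E_\lambda(m)=\sum_{i\ge0}\chi(m_i)\lambda^{m_i+1},
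\end{equation}
since the first nonzero term dominates the sum of all later ones. The next proposition is the encoding of \cite{Conway1972}, with an extra factor that makes the orbits increase.

\begin{prop}\label{prop.Conway}
There are a program and a computable map $e\mapsto m(e)$ such that the outcome of $m(e)$ is $\out(e)$.
\end{prop}
\begin{proof}
Register machines simulate Turing machines (\cite{Minsky1967}). Hence there is a single register machine that, started at instruction $1$ with $e$ in its first register and zero in the others, accepts, rejects or runs forever as Turing machine $e$ does. Assign distinct primes $\pi_i$ to its registers and $\tau_s$ to its instructions. Let $M$ be their product, and take a prime $\Pi>M$.

If $m$ is not divisible by exactly one $\tau_s$, set $r(m)=\Pi$. Otherwise, define $r(m)$ from that instruction $s$:
\begin{itemize}
\item If $s$ increments register $i$ and jumps to $s'$, set $r(m)=\Pi\pi_i\tau_{s'}/\tau_s$.
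\item Suppose $s$ decrements register $i$ and jumps to $s'$ when the register is positive, and jumps to $s''$ otherwise. Set $r(m)=\Pi\tau_{s'}/(\pi_i\tau_s)$ if $\pi_i$ divides $m$, and $r(m)=\Pi\tau_{s''}/\tau_s$ if not.
\item If $s$ accepts or rejects, set $r(m)=\Pi$, and set $\chi(m)=1$ or $\chi(m)=-1$, respectively.
\end{itemize}
Set $\chi(m)=0$ in all other cases. Both functions have period $M$, $r(m)m$ is an integer, and $r(m)\ge\Pi/M>1$. Let $m(e)=\tau_1\pi_1^e$. By induction, if the machine is at instruction $s$ with register contents $c_i$ after $n$ steps, then the $n$-th orbit point is $\Pi^n\tau_s\prod_i\pi_i^{c_i}$. The claim follows.
\end{proof}

We now show that the series \eqref{eq.E} appears in the peak of a linear system.

\begin{thm}\label{thm.Encode}
Fix a rational $\eps\in(0,1/2]$ and a program, and let $\lambda=\eps^3/8$. There are a stable rational matrix $A$, a rational column $B$ and a rational row $C$ such that for every $m\ge1$, the system $\Sigma^{(m)}=(0,A,B,\lambda^{-m}CA^{3m-3})$ is positive, and its peak under \eqref{eq.Ceps} is
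\[
\gamma(\Sigma^{(m)})=1+\lambda^{-m}E_\lambda(m).
\]
\end{thm}
\begin{proof}
We define a sequence $h$, check that it is a positive impulse response, and then compute the peak.

Put $a=1/\eps\ge2$ and $\rho=a^3\lambda=1/8$. For $t\ge1$, write $j=j(t)=f(t)-t\ge1$, and define $P_t,Q_t,R_t$ by
\begin{align}
P_t+Q_t&=1-\lambda^j+\lambda\chi(t),\label{eq.PQ1}\\
2P_t+2aQ_t&=(1+a)(1-\rho^j),\label{eq.PQ2}\\
R_t&=\eps^2(1+a)(\rho-\rho^j).\label{eq.R}
\end{align}
Define $h_k$ for $k\ge3$ by
\begin{equation}\label{eq.h}
h_{3t}=\lambda^tP_t,\qquad h_{3t+1}=\lambda^t(\eps P_t+Q_t),\qquad h_{3t+2}=\lambda^t(\eps Q_t-R_t).
\end{equation}

First, $h$ is positive. Solving \eqref{eq.PQ1} and \eqref{eq.PQ2} gives
\[
Q_t=\frac12-\frac{(1+a)\rho^j-2\lambda^j+2\lambda\chi(t)}{2(a-1)}.
\]
As $a\ge2$ and $\lambda\le\rho/8$, we have $|Q_t-\frac12|\le\frac32\rho+2\lambda\le\frac74\rho$. By \eqref{eq.PQ1}, $|P_t-\frac12|\le\frac74\rho+2\lambda\le2\rho$. Thus $P_t,Q_t\ge1/4$. Also $R_t\le\eps(1+\eps)\rho\le3\eps/16<\eps Q_t$, so every term in \eqref{eq.h} is positive.

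Second, $h$ has a stable rational realization. When $t$ increases by $M$, $\chi(t)$ is unchanged and $j(t)$ increases by $(r(t)-1)M$. This is a positive integer depending only on $t$ modulo $M$. On each residue class of $t$, the sequences $\lambda^t$, $\lambda^{t+j(t)}$ and $\lambda^t\rho^{j(t)}$ are therefore geometric, with rational ratios in $(0,1)$. Hence $h$ is a finite sum of rational sequences, each of which is geometric on one residue class modulo $3M$ and zero elsewhere. Each such sequence is the impulse response of a cyclic shift register of length $3M$ whose loop gain is the ratio. Connecting these registers in parallel gives rational $A,B,C$, with $A$ stable, such that $CA^kB=h_{k+3}$. The impulse response of $\Sigma^{(m)}$ is then $\lambda^{-m}h_{3m+k}$, $k\in\N$.

Third, we bound the contribution of the block of indices $3t\le k<3f(t)$. Equations \eqref{eq.PQ2}--\eqref{eq.h} give, for every $s\ge1$,
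\begin{equation}\label{eq.Blind}
h_{3s}+ah_{3s+1}+a^2h_{3s+2}=\lambda^s(2P_s+2aQ_s-a^2R_s)=(1+a)(1-\rho)\lambda^s.
\end{equation}
The right-hand side does not depend on the program. Summing over $s=t+1,\ldots,f(t)-1$ with weights $a^{3(s-t)-2}$ yields
\begin{equation}\label{eq.Tail}
\sum_{k=3t+3}^{3f(t)-1}a^{k-3t-2}h_k=\eps^2(1+a)(1-\rho)\lambda^t\sum_{i=1}^{j-1}\rho^i=\lambda^tR_t,
\end{equation}
where both sides vanish if $j=1$.

Take $u\in\U$, with its entries relabelled to start at index $3m$, and let $t\ge m$. For $k\ge3t+2$ we have $u_k\le a^{k-3t-2}u_{3t+2}$. Using positivity of $h$, \eqref{eq.h} and \eqref{eq.Tail}, we obtain
\begin{align}
\sum_{k=3t}^{3f(t)-1}h_ku_k&\le\lambda^t\big[P_t(u_{3t}+\eps u_{3t+1})+Q_t(u_{3t+1}+\eps u_{3t+2})\big]\nonumber\\
&\le\lambda^t(P_t+Q_t)=\lambda^t-\lambda^{f(t)}+\chi(t)\lambda^{t+1}.\label{eq.Block}
\end{align}
Both inequalities are equalities if $u_k=1-\eps u_{k+1}$ for $k=3t,3t+1$, and $u_k=\eps u_{k+1}$ for the other indices in the block.

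Finally, the blocks for $t=m_0,m_1,\ldots$ partition $\{k:k\ge3m\}$. Adding \eqref{eq.Block} along the orbit, the terms $\lambda^t-\lambda^{f(t)}$ telescope, and
\[
\sum_{k\ge3m}h_ku_k\le\lambda^m+E_\lambda(m).
\]
By the second claim of Proposition \ref{prop.Peak}, some $u$ attains equality in all these blocks at once. The first claim now gives the stated peak.
\end{proof}

Informally, the worst-case input decays geometrically between two pulses. By \eqref{eq.Blind}, such a stretch is insensitive to the instructions stored at the lags it passes. Only the instructions on the orbit affect the peak.

\subsection{Verifying Satisfaction}
We can now prove the main result.

\begin{thm}\label{thm.Main}
Fix a rational $\eps\in(0,1/2]$. There are a stable rational matrix $A$, a rational column $B$ and a computable sequence of rational rows $C_e$ such that each system $\Sigma_e=(0,A,B,C_e)$ is positive and, under \eqref{eq.Ceps},
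\[
\operatorname{sign}(\gamma(\Sigma_e)-1)=\out(e).
\]
In particular, it is undecidable whether a given stable positive rational system at rest satisfies $\C_\eps$, even for fixed $A$ and $B$.
\end{thm}
\begin{proof}
Apply Theorem \ref{thm.Encode} to the program of Proposition \ref{prop.Conway}, and take $\Sigma_e=\Sigma^{(m(e))}$. The sign of $E_\lambda(m(e))$ is $\out(e)$. By Proposition \ref{prop.Peak}, $\Sigma_e\sat\C_\eps$ if and only if $\out(e)\ne1$.
\end{proof}

The systems $\Sigma_e$ have a common order, so their observability indices are uniformly bounded. Nevertheless, the LP test cannot be completed for them.

\begin{cor}\label{cor.Limits}
For the systems of Theorem \ref{thm.Main}, the following claims hold:
\begin{itemize}
\item Any algorithm that certifies only systems satisfying $\C_\eps$ misses infinitely many $\Sigma_e$ that satisfy it. This holds even if the algorithm need not terminate.
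\item There is no computable $L:\N\to\N$ such that the LP test succeeds on $\Sigma_e$ with some history $\ell\le L(e)$ whenever it succeeds with some history.
\item There is no computable $L:\N\to\N$ such that every $\Sigma_e$ that violates $\C_\eps$ can violate it by time $L(e)$.
\end{itemize}
\end{cor}
\begin{proof}
If an algorithm missed only finitely many of these systems, we could add them as special cases and enumerate $\{e:\out(e)\ne1\}$. This is impossible.

Suppose $L$ is as in the second claim. The set of $e$ for which the test succeeds with some $\ell\le L(e)$ is decidable. It contains every $e$ with $\out(e)=-1$ by Proposition \ref{prop.Margin}. It contains no $e$ with $\out(e)=1$, as the test is sound. No such decidable set exists.

If $L$ were as in the third claim, checking (T1) with $\ell=L(e)+1$ would decide whether $\Sigma_e\sat\C_\eps$.
\end{proof}

\begin{remark}
\cite{Sharf2021a} discuss invariant polyhedra as a way to reduce conservatism. Consider, more generally, semialgebraic sets of pairs $(x,d)$ that contain $\{0\}\times[0,1]$, are invariant under the dynamics and \eqref{eq.Ceps}, and imply $|Cx|\le1$. For each shape of defining formula, the existence of suitable real coefficients is decidable (\cite{Tarski1951}). Trying all shapes is a sound procedure. Hence infinitely many implementations of $\C_\eps$ have no such invariant.
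\end{remark}

\begin{remark}
The obstruction concerns exact verification. The peak of a stable system can be approximated to any accuracy by truncating the sum in Proposition \ref{prop.Peak} and solving an LP.
\end{remark}

\subsection{Other Assumptions}
The proof above used two ways of moving along the boundary of $\D_\star$, namely $d\mapsto\eps d$ and $d\mapsto1-\eps d$. We now isolate this feature. A \emph{side} of \eqref{eq.D} is one of its inequalities in which both $d(k)$ and $d(k+1)$ have nonzero coefficients. Its \emph{sign} is the sign of the coefficient of $d(k)$.

\begin{definition}
A \emph{loop} on a compact interval $J$ is a list of $p\ge1$ sides with the following property. For each $d(0)\in J$, the sequence $d(0),\ldots,d(p)$ that makes these sides equalities in turn obeys all inequalities of \eqref{eq.D} and ends in $J$. Moreover, the affine \emph{return map} $d(0)\mapsto d(p)$ has slope of modulus less than one.

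A \emph{horseshoe} is a pair of loops on the same interval, with the same length and the same sequence of signs, whose return maps have different slopes and different fixed points.
\end{definition}

For instance, \eqref{eq.Ceps} has a horseshoe with $p=1$ and $J=[0,1]$.

\begin{thm}\label{thm.Horseshoe}
Fix a bounded assumption \eqref{eq.D} with rational coefficients that has a horseshoe. From $e\in\N$ one can compute a rational number $g_e$ and a stable rational system $\Sigma_e$, not necessarily at rest and of order independent of $e$, such that
\[
\operatorname{sign}(\gamma(\Sigma_e)-g_e)=\out(e).
\]
Thus, given a stable rational system and a rational $g$, it is undecidable whether the system guarantees $y(k)\le g$ for all $k$ under this assumption.
\end{thm}
\begin{proof}
We derive an inequality for one period, choose weights for each period, and sum along an orbit. An initial state then absorbs the effect of a finite horizon.

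Replacing $d$ by $-d$ if necessary, assume that the first side of each loop has sign $+1$. Number the loops $c=0,1$ so that their fixed points satisfy $z_0<z_1$. Let $\kappa_c$ be the reciprocal of the slope of the $c$-th return map. Then $|\kappa_c|>1$ and $\kappa_0\ne\kappa_1$.

Repeat each loop three times, put $q=3p$, and reverse time. Call $u_0,\ldots,u_q$ \emph{admissible} if $(u_i,u_{i-1})\in\D_\star$ for $i=1,\ldots,q$. Let $z^c_0,\ldots,z^c_q$ be the admissible sequence that follows loop $c$ from its fixed point. With $\delta_i=u_i-z_i^c$, the sides of this loop take the form
\[
\sigma_i(\delta_i-\alpha^c_i\delta_{i-1})\le0,\qquad i=1,\ldots,q.
\]
The signs $\sigma_i$ are common to both loops, $\sigma_q=1$, and the product of the slopes $\alpha_i^c$ over one repetition is $\kappa_c$.

For weights $w=(w_0,\ldots,w_{q-1})$, define the linear functionals
\[
L_c(w)=\sum_{i<q}w_i\,\alpha_1^c\cdots\alpha_i^c,\qquad Z_c(w)=\sum_{i<q}w_iz_i^c.
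\]
On the coordinates $0,p,2p$, the functionals $L_0$, $L_1$ and $Z_1-Z_0$ have coefficients $(1,\kappa_0,\kappa_0^2)$, $(1,\kappa_1,\kappa_1^2)$ and $(z_1-z_0)(1,1,1)$. These vectors are linearly independent by the Vandermonde determinant.

Given also $\omega\ge0$, set $\mu_q^c=\omega$ and $\mu_i^c=w_i+\alpha_{i+1}^c\mu_{i+1}^c$ for $i<q$. Then $\mu_0^c=L_c(w)+\kappa_c^3\omega$, and
\[
\sum_{i<q}w_i\delta_i+\omega\delta_q=\mu_0^c\delta_0+\sum_{i=1}^q\mu_i^c(\delta_i-\alpha_i^c\delta_{i-1}).
\]
Suppose $\sigma_i\mu_i^c\ge0$ for $1\le i\le q$. Then every admissible sequence satisfies
\begin{equation}\label{eq.Period}
\sum_{i<q}w_iu_i+\omega(u_q-z_c)\le Z_c(w)+\big(L_c(w)+\kappa_c^3\omega\big)(u_0-z_c),
\end{equation}
with equality if it follows loop $c$.

Let $W$ be the open set of $w$ such that, at $\omega=0$, we have $\sigma_i\mu_i^c>0$ for $1\le i<q$ and both $c$. It is nonempty: choose $w_{q-1},\ldots,w_1$ in turn, each of sign $\sigma_i$ and of large enough modulus. As $w_0$ is unconstrained, $W$ meets $\ker L_1$.

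For $w\in W\cap\ker L_1$ and $\omega=0$, apply \eqref{eq.Period} with $c=1$ to the sequence $z^0$, and with $c=0$ to the sequence $z^1$. This gives
\[
Z_0(w)\le Z_1(w)\le Z_0(w)+L_0(w)(z_1-z_0),
\]
so $L_0(w)\ge0$. Since $L_0$ does not vanish identically on $\ker L_1$, there is a rational $\bar w\in W\cap\ker L_1$ with $S=L_0(\bar w)>0$. Put $\Phi=Z_1(\bar w)-Z_0(\bar w)$.

We now choose the weights. Use the program of Proposition \ref{prop.Conway}. For small $\lambda>0$, put $\rho=\kappa_0^3\lambda$ and $\omega(i)=S\lambda(1-\rho^{i-1})$ for $i\ge1$. For $t\ge1$ and $j=f(t)-t$, let $w^t$ agree with $\bar w$ outside the coordinates $0,p,2p$ and solve
\begin{align*}
L_0(w^t)&=S(1-\rho),\qquad L_1(w^t)=-\kappa_1^3\omega(j),\\
Z_1(w^t)-Z_0(w^t)&=\Phi(1-\lambda^j)+\lambda\chi(t)-\omega(j)(z_1-z_0).
\end{align*}
As $\lambda\to0$, we have $w^t\to\bar w$ and $\omega(i)\to0$, uniformly in $t$ and $i$. Also $\omega(i)\ge0$ once $|\rho|<1$. We can therefore fix a rational $\lambda<1/2$ with $|\rho|<1$ such that \eqref{eq.Period} holds for all pairs $(w^t,\omega(i))$ and both $c$.

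Define $h_{qt+i}=\lambda^tw_i^t$ for $0\le i<q$. The vector $w^t$ is a rational affine function of $\lambda^j$, $\rho^j$ and $\chi(t)$. As in Theorem \ref{thm.Encode}, $h$ has a stable rational realization, now with loop gains in $(-1,1)$.

Next, let $m=m(e)$. For $t\ge m$, let $t^+$ be the least point of the orbit of $m$ that is at least $t$, and put $\eta_t=S\lambda^t(1-\rho^{t^+-t})$. Then $\eta_t=0$ on the orbit, and $\eta_{t+1}=\lambda^t\omega((t+1)^+-t)$ for every $t\ge m$.

Apply \eqref{eq.Period} with $w=w^t$ and $\omega=\lambda^{-t}\eta_{t+1}$. Off the orbit we take $c=0$, for which $L_0(w^t)+\kappa_0^3\omega=\lambda^{-t}\eta_t$. On the orbit we take $c=1$, for which $L_1(w^t)+\kappa_1^3\omega=0$. In both cases,
\begin{equation}\label{eq.Step}
\sum_{k=qt}^{qt+q-1}h_ku_k+\eta_{t+1}(u_{qt+q}-z_0)-\eta_t(u_{qt}-z_0)\le b_t.
\end{equation}
Here $b_t=\lambda^tZ_0(w^t)$ off the orbit, while on the orbit
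\[
b_t=\lambda^tZ_0(w^t)+\Phi(\lambda^t-\lambda^{f(t)})+\chi(t)\lambda^{t+1}.
\]
Consequently,
\[
\Gamma:=\sum_{t\ge m}b_t=g_e+E_\lambda(m),\qquad g_e:=\Phi\lambda^m+\sum_{t\ge m}\lambda^tZ_0(w^t).
\]
The number $g_e$ is a finite sum of rational geometric series, so it is rational and computable from $e$.

It remains to realize $\Gamma$ as a peak. Let $y^0$ be the output from rest of the system with impulse response $h_{qm+k}$, $k\in\N$. Then $y^0(n)=\sum_{k<n}h_{qm+k}u_{qm+k}$, where $u_{qm+k}=d(n-1-k)$. Add \eqref{eq.Step} over the periods $t\ge m$ with $qt+q\le qm+n-1$. The terms involving $\eta$ telescope, and at most $q$ terms of $y^0(n)$ are left over. The inputs are bounded, and $h_{qt+i}$, $\eta_t$ and $b_t$ are $O(\lambda^t)$ uniformly in $m$. Hence there is an integer $K$, independent of $m$, $n$ and $d\in\D$, such that
\begin{equation}\label{eq.Horizon}
y^0(n)\le\Gamma+K\lambda^{m+\lfloor n/q\rfloor},\qquad n\in\N.
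\end{equation}

As the return maps are contractions of $J$, there is an infinite reversed sequence with $u_{qt}\in J$ that follows loop $1$ in the periods on the orbit and loop $0$ in the others. It gives equality in \eqref{eq.Step}, so $\sum_{k\ge qm}h_ku_k=\Gamma$. Each finite initial piece, read forwards in time, ends in $J$ and can be continued along loop $0$ to a signal in $\D$. Together with \eqref{eq.Horizon}, this shows that $\sup_{d\in\D}y^0(n)\to\Gamma$ as $n\to\infty$.

Define $\Sigma_e$ by adding to $y^0$ the free response $-K\lambda^{m+\lfloor n/q\rfloor}$, which is generated by a stable shift register with $q$ states. Then $\gamma(\Sigma_e)=\Gamma=g_e+E_\lambda(m(e))$, which completes the proof.
\end{proof}

In summary, a single polygon relating two consecutive samples of one input is enough to make exact verification impossible, and this happens for every bounded rational polygon with a horseshoe.

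\section{Examples}\label{sec.Examples}
We first show the mechanism of Theorem \ref{thm.Encode} in a small system, and then apply Theorem \ref{thm.Horseshoe} to two assumptions.

\subsection{A Transcendental Guarantee}
Consider the triangular assumption \eqref{eq.Ceps} with $\eps=1/2$, and the system at rest with
\[
A=\operatorname{diag}\left(\tfrac14,\tfrac18,-\tfrac18\right),\qquad B=[1,1,1]^\top,\qquad C=\tfrac1{128}[8,3,-5].
\]
Its impulse response is $CA^kB=h_{k+2}$, where $h_k=4^{-k}-8^{-k}$ for even $k$ and $h_k=4^{-k}+4\cdot8^{-k}$ for odd $k$. In particular, it is positive.

We have $h_k=s_k-2s_{k+1}$ with $s_k=2(4^{-k}+8^{-k}-(-8)^{-k})$. For even $t\ge2$, this gives
\[
\sum_{k=t+1}^{2t-1}2^{k-t}h_k=2s_{t+1}-2^ts_{2t}=4^{-t}-8^{-t}=h_t.
\]
For $u\in\U$, relabelled to start at index $2$, it follows that
\[
\sum_{k=t}^{2t-1}h_ku_k\le h_t\left(u_t+\tfrac12u_{t+1}\right)\le h_t.
\]
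Equality holds if $u_t=1-u_{t+1}/2$ and $u_k=u_{k+1}/2$ in the rest of the block. Using the blocks $t=2,4,8,\ldots$ and Proposition \ref{prop.Peak}, we find
\[
\gamma(\Sigma)=\sum_{i\ge1}\left(4^{-2^i}-8^{-2^i}\right)=0.05055\ldots.
\]

The $k$-th binary digit of this number is $1$ exactly when $k-1\ge4$ and the binary numeral of $k-1$ begins with $10$. The digits are thus generated by a finite automaton. They contain arbitrarily long runs of both symbols, so the number is irrational. \cite{Adamczewski2007} proved that an irrational number whose digits are generated by a finite automaton is transcendental. Hence the tightest bound this third-order system can guarantee is not the value of any finite LP with algebraic data.

\subsection{A Speed Assumption}
In the case study of \cite{Sharf2021a}, the assumptions bound the acceleration of a leading vehicle. Let $d(k)$ be its speed. Assume that the speed is nonnegative at times $k$ and $k+1$, and that
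\[
-1\le d(k+1)-d(k)\le2,\qquad\frac{d(k+1)+\eps d(k)}{1+\eps}\le V,
\]
where $V>1$ and $\eps\in(0,1/2]$ are rational. The last inequality is a speed limit on a weighted average of two samples.

Write $v=d-V$. The inequalities imply $(1+\eps)v(k+1)\le2\eps\le1$, so the assumption is bounded. It is also extendable, since one can continue with $v(k+2)=\min\{v(k+1),-\eps v(k+1)\}$.

The speed limit and the braking limit are sides of sign $+1$. They give the steps $v\mapsto-\eps v$ and $v\mapsto v-1$. The first step satisfies all other inequalities strictly for $v\in[-1,\eps]$, and the second does so for $v\in[0,\eps]$. On the interval $v\in[0,\eps]$ we obtain two loops of length two. Meeting the speed limit twice gives $v\mapsto\eps^2v$. Braking once and then meeting the limit gives $v\mapsto\eps(1-v)$.

These loops form a horseshoe, so Theorem \ref{thm.Horseshoe} applies, however small $\eps$ is. Both return maps send a slightly enlarged interval into its interior. The horseshoe therefore survives all sufficiently small rational perturbations of the coefficients.

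\subsection{A Two-Sided Assumption}
Asymmetry is not needed. Consider
\[
|2d(k)-d(k+1)|\le2,\qquad|d(k)+3d(k+1)|\le4.
\]
Both coordinate projections of $\D_\star$ equal $[-10/7,10/7]$, so the assumption is bounded and extendable. The two sides of sign $+1$ give the steps $d\mapsto(4-d)/3$, allowed for $d\in[-2/7,10/7]$, and $d\mapsto2d-2$, allowed for $d\in[2/7,10/7]$.

On $J=[1,4/3]$, taking the first step twice gives $d\mapsto(8+d)/9$. Taking the second and then the first gives $d\mapsto2-2d/3$. Both are loops, with fixed points $1$ and $6/5$, so Theorem \ref{thm.Horseshoe} applies again.

\section{Conclusions and Future Research}
We showed that the conservatism of LP-based contract verification cannot be removed. One bounded and extendable contract on scalar signals already has an undecidable set of stable rational implementations. For the systems we constructed, the LP test succeeds whenever there is a positive margin, but the history it needs has no computable bound. Our simulation of a universal machine gives a large order, and it would be interesting to find the smallest order at which undecidability appears. We also leave open the case of plain magnitude and rate bounds, which have no horseshoe, and the case of systems whose poles are all real.

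\end{document}
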